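# Throughput saturation in the 2D-LWR model of a Manhattan grid with random speed limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the maximal throughput of the two-dimensional LWR traffic model depends on the size of the urban area. We consider a regular one-way $n\times n$ Manhattan grid. Its speed limits are i.i.d., bounded and bounded away from zero, with coefficient of variation $\sigma>0$. The direction field averages the road directions, weighted by the speed limits, with a smooth radial kernel supported on a disc of radius $R\ge1$. The roads can carry a flow of order $n$, but we prove that the expected maximal throughput of the model is of order $\min\{n,R^3/\sigma^2\}$. Beyond this scale, a full jam takes exponentially long to clear under any boundary control, with high probability. For a fixed speed distribution and $R\to\infty$, we obtain an explicit formula for the throughput that is asymptotically exact uniformly in $n$. The saturation disappears if the interpolation weights satisfy Kirchhoff's law.

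## I. INTRODUCTION

Traffic control in a large city needs models that do not follow every road separately. On a single road, the standard macroscopic description is the conservation law of Lighthill, Whitham and Richards [1], [2]. The 2D-LWR model [3] extends it to an urban area by interpolating the roads into a direction field and a space-dependent fundamental diagram. Tumash, Canudas-de-Wit and Delle Monache found its steady states by reducing it to 1D equations along the integral lines of the field [4]. In [5] they expressed the maximal throughput through the strongest bottleneck of each line and designed a boundary control to approach it. Later work covers tracking and speed limit control [6] and a multi-directional model [7].

However, the throughput formula of [5] describes one given network, and its dependence on the size of the network does not seem to have been studied. One would expect linear growth, as for maximal flows in random lattices [8]. We show that irregular speed limits prevent this. They make neighbouring integral lines approach each other, which creates bottlenecks that the roads do not have.

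Contraction in random flows is well known. It was proved for compositions of independent maps of compact spaces by Baxendale [9], Malicet [10], and Gorodetski and Kleptsyn [11]. Those theorems do not give the dependence of the rate on the disorder and the interpolation radius, and here successive parts of a line are dependent. Our upper bound uses the norm of an averaged unitary operator. This idea goes back to Virtser [12] and was made quantitative for Schrödinger matrices in [13]; a related argument for diffeomorphisms appears in [14]. Our diffusion limit follows the method of Kesten and Papanicolaou [15].

In this paper, we consider a regular one-way grid with i.i.d. speed limits in a compact interval of $(0,\infty)$, interpolated by a smooth compactly supported kernel. Our main contribution is to find the size $\ell$, proportional to $R^3/\sigma^2$, at which the throughput stops growing. Theorem 1 gives matching bounds for all sizes and all $R\ge1$. Theorem 2 gives the whole transition, with its constants, for a fixed speed distribution and $R\to\infty$.

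## II. MOTIVATION

### A. 2D-LWR model of a Manhattan grid

We rotate the city so that traffic moves from left to right. The intersections are the points $(i,j)\in\mathbb Z^2$ with $i+j$ even. Two roads leave each intersection. A road $e$ goes from $e^-$ to $e^+=e^-+(1,s_e)$, where $s_e=\pm1$. The controlled area is
$$D_n=\{|x|+|y|\le n\},\qquad n=1,2,\dots,$$
which is a square of $n\times n$ blocks inside this infinite grid.

The speed limits $a_e\in[a_-,a_+]\subset(0,\infty)$ are i.i.d. We choose units such that $\mathbb Ea_e=1$, and assume $\sigma^2=\operatorname{Var}a_e>0$.

The kernel $w\in C^\infty(\mathbb R^2)$ is radial, positive in the open unit disc and zero outside it, with $\int w=1$. For $R\ge1$ let $w_R(p)=R^{-2}w(p/R)$ and
$$k_e(p)=\int_0^1w_R\big(p-e^--v(1,s_e)\big)\,dv,\qquad V=(V_1,V_2)=\sum_e a_ek_e\,(1,s_e).\tag{1}$$
The 2D-LWR model reads
$$\partial_t\rho+\nabla\cdot(\Phi\,\vec d_\theta)=0,\qquad \Phi=v_{max}\,\rho\,(1-\rho/\rho_{max}),\tag{2}$$
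where
$$\vec d_\theta=(\cos\theta,\sin\theta)=\frac V{|V|},\qquad v_{max}=\frac{\sum a_ek_e}{\sum k_e},\qquad \rho_{max}=4\sqrt2\sum k_e .$$
This construction is modelled on [3]–[5], with one compactly supported kernel for all three fields.

The constant in $\rho_{max}$ corresponds to a jam density of 4 per unit length of road. Thus road $e$ has capacity $a_e$, and the capacity in (2) is $\phi_{max}=v_{max}\rho_{max}/4=\sqrt2\,V_1$. At least $2(n-1)$ straight streets cross $D_n$, so the maximal flow of the road network is at least $2(n-1)a_-$.

### B. Throughput as an integral over 1D problems

Let $u=V_2/V_1$. The integral line $Y_x(\eta)$ solves $\partial_xY_x=u(x,Y_x)$ with $Y_0=\eta$. The relative width of the tube around it is $J_x=\partial_\eta Y_x$, and $\partial_x\log J_x=u_y(x,Y_x)$. For any function $f$ we therefore have
$$\frac{d}{dx}\big[f(x,Y_x)J_x\big]=J_x\,\big[\nabla\cdot(f,fu)\big](x,Y_x).\tag{3}$$
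With $f=\Phi\cos\theta$, this gives the reduction of [4], [5]:
$$\partial_t\bar\rho+\partial_x\bar\Phi=0,\qquad\bar\rho=\rho J_x,\qquad\bar\Phi=\Phi J_x\cos\theta.\tag{4}$$

By Lemma 1 below, $|u|\le u_*<1$. Hence the lines meeting $D_n$ are those with $|\eta|\le n$. Each lies in $D_n$ for $x$ in an interval $[x_-,x_+]\ni0$, where
$$\frac{n-|\eta|}{1+u_*}\le|x_\pm|\le\frac{n-|\eta|}{1-u_*}.\tag{5}$$

**Definition** ([5])**.** The capacity of the line $\eta$ and the maximal throughput of $D_n$ are
$$\phi^*(\eta)=\min_{x_-\le x\le x_+}(\phi_{max}\cos\theta)(x,Y_x)\,J_x,\qquad Q_n=\int_{-n}^n\phi^*(\eta)\,d\eta .$$

Solving $\bar\Phi=\phi^*(\eta)$ for the density gives a steady state with throughput $Q_n$. No boundary control has a larger long-time average outflow, since a vehicle crossing the area must pass the bottleneck of its line.

**Problem 1.** Given the kernel and the law of the speed limits, find how $Q_n$ depends on $n$, $R$ and $\sigma$.

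The answer involves the length
$$\ell=\frac{R^3}{\kappa\sigma^2},\qquad\kappa=\int\Big(\int w_y(x,y)\,dx\Big)^2dy>0.\tag{6}$$

## III. THROUGHPUT ANALYSIS

We first estimate the field and the width of its tubes, and then solve Problem 1. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $w,a_-,a_+$.

In Lemmas 1–4, **all lengths are divided by $R$**. This does not change the values of $V$, $u$ or $J$. We put $h=1/R$ and $\tau=\kappa\sigma^2h^2$. An original length $L$ then becomes $T=L/R$, and $\tau T=L/\ell$.

### A. Estimates for the direction field

The rescaled midpoints $p_e=(x_e,y_e)$ of the roads form a square lattice of mesh $h$. The function $k_e$ is supported in the open disc of radius 2 around $p_e$, and $|\partial^\alpha k_e|\le C_\alpha h^2$.

Let $\mathcal F_x$ be generated by $V$ on $(-\infty,x]\times\mathbb R$. The field on $[x+4,\infty)\times\mathbb R$ is independent of $\mathcal F_x$. The law of the family of lines is invariant under translations by $2h\mathbb Z^2$ and under reflection in either axis.

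We will use the following fact.

**(P)** If a function is $2h$-periodic in a variable, and its derivatives of every order are bounded uniformly in $h$, then its derivatives in that variable are $O(h^3)$.

Indeed, each such derivative has zero mean over a period. It is therefore bounded by $2h$ times the supremum of the next one.

Write $V=V^0+\tilde V$, where $V^0=\mathbb EV$ is the field for $a_e\equiv1$.

**Lemma 1.**

(a) For all values of the weights in $[a_-,a_+]$, we have $c\le V_1\le C$ and $|u|\le u_*=1-c$. Every derivative of $V$ and $u$ is bounded uniformly in $h$ and the weights.

(b) $\nabla\cdot V^0=0$, and $V^0=(1,0)+O(h^3)$ in every $C^k$.

(c) For every $8\times24$ rectangle $\Pi$ and every $p\ge2$,
$$\mathbb E\|\tilde V\|_{C^3(\Pi)}^2\le C\sigma^2h^2,\qquad\mathbb E\|\tilde V\|_{C^3(\Pi)}^p\le C_ph^p.$$

*Proof.* At most $Ch^{-2}$ roads contribute at any point, which bounds $V$ and its derivatives. The functions $K_\pm=\sum_{s_e=\pm1}k_e$ are periodic with mean $1/2$. By (P), $K_\pm=1/2+O(h^3)$ in every $C^k$.

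These functions are also positive, because every point is within distance $h/\sqrt2<1$ of a street of each slope. Continuity and compactness, for $h$ away from zero, then give $K_\pm\ge c$ for all $h\le1$. Since $V_1\pm V_2\ge2a_-K_\pm$, part (a) follows, as does the second claim of (b).

Integrating along the road gives
$$\nabla\cdot\big(k_e(1,s_e)\big)(p)=h\,[w(p-e^-)-w(p-e^+)].\tag{7}$$
Two roads enter and two leave each intersection, so these terms sum to zero. This proves (b).

Finally, $\partial^\alpha\tilde V(p)$ is a sum of at most $Ch^{-2}$ independent centred terms. Each is bounded by $C_\alpha h^2$ and has variance at most $C_\alpha\sigma^2h^4$. Adding variances and using Hoeffding's inequality gives both moment bounds at each point. The Sobolev embedding $H^5(\Pi)\subset C^3(\Pi)$ gives (c). ∎

### B. Width of the tubes

The main estimate shows that long tubes are, on average, exponentially narrow at some point.

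**Lemma 2.** For every interval $I$ and every $T\ge0$,
$$\mathbb E\int_I\min_{0\le x\le T}J_x(\eta)\,d\eta\le C(|I|+T)\,e^{-c\tau T}.$$

*Proof.* Consider a slab $x_0\le x\le x_0+9$. Call a road *free* if $x_0+2\le x_e\le x_0+7$, and fix the weights of all other roads. Free roads do not affect the field outside the slab. In Steps 1 and 2, $Y_x$ is the line through $(x_0,y)$, and $F(y)=Y_{x_0+9}$.

*Step 1: each road deflects all lines in the same direction.* For a free road put $\partial_e=\partial/\partial a_e$ and
$$q_e(y)=\int_{x_0}^{x_0+9}k_e(x,Y_x)\,dx .$$
We have $\partial_eu=k_e(s_e-u)/V_1$, so $ck_e\le s_e\partial_eu\le Ck_e$. The variational equation gives
$$\partial_eY_x=\int_{x_0}^x(\partial_eu)(\xi,Y_\xi)\exp\Big(\int_\xi^xu_y(v,Y_v)\,dv\Big)d\xi .$$
Hence $s_e\partial_eF\ge cq_e$ and $|\partial_eY_x|\le Cq_e$. The second bound implies $|\partial_eq_e|\le Cq_e$. By Gronwall's inequality, changing $a_e$ within $[a_-,a_+]$ changes $q_e$ by at most a constant factor.

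Let $F'$ be the map obtained by replacing $a_e$ with an independent copy $a_e'$. Then
$$s_e(F-F')(a_e-a'_e)\ge c\,(a_e-a_e')^2\max_{a_e}q_e .$$
The maximum does not depend on $(a_e,a_e')$. Taking expectations, we get
$$s_e\operatorname{Cov}(F(y),a_e)\ge c\sigma^2\,\mathbb Eq_e(y).\tag{8}$$
This remains true when any set of the other weights is fixed.

*Step 2: a norm estimate for one slab.* Define a unitary operator on $L^2(\mathbb R)$ by
$$Pf=\sqrt{\partial_zF^{-1}}\;f\circ F^{-1}.$$
Thus $(Pf)^2$ is the image of the density $f^2$ under $F$. We claim that averaging over the free weights gives
$$\|\mathbb EPf\|^2\le(1-c\sigma^2h^2)\|f\|^2.\tag{9}$$

For $j\in\mathbb Z$, let $\mathcal E_j$ be the set of free roads with $|y_e-j|\le12$, and put
$$I_j=[j-23,j+23],\quad I_j^+=[j-32,j+32],\quad\mu_j=\int_j^{j+1}f^2,\quad M_j=\int_{I_j}f^2 .$$
Indices with $M_j=0$ may be omitted. Fix for the moment the weights outside $\mathcal E_j$. The lines starting at the ends of $I_j$ never meet the support of $k_e$ for $e\in\mathcal E_j$. Therefore the interval $F(I_j)\subset I_j^+$ is not random. Consider
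$$Z=\int_{I_j}(F(y)-j)f(y)^2dy=\int_{F(I_j)}(z-j)(Pf)(z)^2dz,\qquad\Sigma=\sum_{e\in\mathcal E_j}s_ea_e .$$

If $y\in[j,j+1]$ and $x_0+4\le x\le x_0+5$, every road contributing at $(x,Y_x)$ belongs to $\mathcal E_j$. Hence $\sum_{\mathcal E_j}q_e(y)\ge c$ for these $y$, and (8) gives $\operatorname{Cov}(Z,\Sigma)\ge c\sigma^2\mu_j$. Since $\operatorname{Var}\Sigma\le C\sigma^2h^{-2}$, the Cauchy–Schwarz inequality yields
$$\operatorname{Var}Z\ge c\sigma^2h^2\mu_j^2 .$$

On the other hand, let $(\hat Z,\hat P)$ be obtained by resampling the weights in $\mathcal E_j$. Factoring the difference of squares gives
$$|Z-\hat Z|\le64\sqrt{M_j}\;\|Pf-\hat Pf\|_{L^2(I_j^+)} .$$
The last two inequalities imply
$$\int_{I_j^+}\operatorname{Var}\big(Pf(z)\big)\,dz\ge c\sigma^2h^2\mu_j^2/M_j .$$
A variance is at least the mean of a conditional variance, so this also holds with all free weights random.

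We now sum over $j$. The intervals $I_j^+$ have bounded overlap, and
$$\sum_j\frac{\mu_j^2}{M_j}\ge\frac{(\sum\mu_j)^2}{\sum M_j}=\frac{\|f\|^2}{46}.$$
Thus $\mathbb E\|Pf-\mathbb EPf\|^2\ge c\sigma^2h^2\|f\|^2$. Since $\|Pf\|=\|f\|$, this is (9).

*Step 3: many slabs.* Let $k=\lfloor T/9\rfloor$, and cut $[0,9k]$ into $k$ slabs with operators $P_1,\dots,P_k$. Given the weights of the roads that are free in none of them, these operators are independent. If $I'$ is the $T$-neighbourhood of $I$, then
$$\int_I\min_{0\le x\le T}J_x\,d\eta\le\int_I\min\{1,J_{9k}\}\,d\eta\le\int_I\sqrt{J_{9k}}\,d\eta=\langle P_k\cdots P_1\mathbf 1_I,\mathbf 1_{I'}\rangle .$$
By (9), the expectation is at most $\sqrt{|I||I'|}\,(1-c\sigma^2h^2)^{k/2}$. Since $\sigma h\le a_+$, the lemma follows. ∎

For the opposite bound, we apply (3) with $f=V_1$:
$$V_1(x,Y_x)J_x=V_1(0,\eta)\,e^{S_x},\qquad S_x=\int_0^xg(\xi,Y_\xi)\,d\xi,\qquad g=\frac{\nabla\cdot\tilde V}{V_1}.\tag{10}$$

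For $x\ge0$, let $N_x$ be the $C^3$ norm of $\tilde V$ on
$$[x-8,x]\times[y'-12,y'+12],\qquad y'=Y_{(x-12)_+}.$$
Any curve of slope at most 1 in modulus that leaves the line at an abscissa in $[(x-8)_+,x]$ stays in this rectangle up to $x$. The height $y'$ is independent of the field on $[x-8,\infty)\times\mathbb R$. Hence $N_x$ satisfies the moment bounds of Lemma 1(c).

**Lemma 3.** For all $\eta$, all $T\ge0$ and all $0\le x\le x'$,
$$\mathbb E\max_{0\le\xi\le T}|S_\xi|\le C(1+\tau T),\tag{11}$$
$$\|S_{x'}-S_x\|_{L^4(\mathbb P)}\le C\big(h\sqrt{x'-x}+h^2(x'-x)\big).\tag{12}$$

*Proof.* For an integer $k\ge0$, let $Y^k$ be the integral line of $V^0$ that agrees with $Y$ at abscissa $(k-4)_+$. Put
$$g^0=\frac{\nabla\cdot\tilde V}{V_1^0},\qquad X_k=\int_k^{k+1}g^0(\xi,Y^k_\xi)\,d\xi,\qquad N=N_{k+1}.$$
On the rectangle defining $N$, we have $|g|+|g^0|+|g^0_y|\le CN$ and $|g-g^0|\le CN^2$. Gronwall's inequality gives $|Y-Y^k|\le CN$ on $[k,k+1]$. Therefore
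$$|X_k|\le CN,\qquad|S_{k+1}-S_k-X_k|\le CN^2 .$$

The curve $Y^k$ is $\mathcal F_{k-4}$-measurable, and $g^0$ has mean zero at every point. Thus $\mathbb E[X_k\mid\mathcal F_{k-4}]=0$. As $X_k$ is $\mathcal F_{k+1}$-measurable, the $X_k$ in each residue class modulo 5 are martingale differences.

By Doob's inequality, the partial sums of the $X_k$ contribute at most $C\sigma h\sqrt{T+1}$ to (11). So does the last incomplete unit interval, because $\max_kN_k\le(\sum_kN_k^2)^{1/2}$. The errors $CN^2$ contribute at most $C\sigma^2h^2(T+1)$. This proves (11).

For (12), Burkholder's and Minkowski's inequalities bound the $L^4$ norm of a sum of $m$ consecutive $X_k$ by $Ch\sqrt m$. The errors contribute $Ch^2m$. Each of the at most two incomplete intervals contributes at most $Ch\min\{1,x'-x\}$. ∎

### C. Case of an arbitrary radius

We return to the original lengths.

**Theorem 1.** Under the assumptions of Section II-A, for all $R\ge1$, $n\ge1$ and $0<m\le n$,
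$$c\,m\,e^{-Cm/\ell}\le\mathbb E\int_{m/2\le n-|\eta|\le m}\phi^*(\eta)\,d\eta\le C\,m\,e^{-cm/\ell}.\tag{13}$$
Consequently,
$$c\min\{n,\ell\}\le\mathbb EQ_n\le C\min\{n,\ell\}.\tag{14}$$
The constants depend only on $w,a_-,a_+$.

*Proof.* For the lines in (13), inequality (5) gives $m/4\le|x_\pm|\le Cm$. Thus $\phi^*\le C\min_{0\le x\le m/4}J_x$, and Lemma 2 gives the upper bound.

By (10) and Lemma 1(a), $\phi^*\ge c\exp(-\max|S|)$, with the maximum taken over the part of the line in $D_n$. Estimate (11), its reflection and Jensen's inequality give $\mathbb E\phi^*\ge ce^{-Cm/\ell}$. This is the lower bound.

For (14), sum the upper bound over $m=2^{-j}n$, $j\ge0$, and take $m=\min\{n,\ell\}$ in the lower bound. ∎

For $n\gg\ell$, almost all the expected flow is thus carried by short lines near the two lateral corners of the area. This also limits what a controller can do with a jam.

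**Corollary 1.** With probability at least $1-Ce^{-cn/\ell}$, the following holds. Let $\rho\in[0,\rho_{max}]$ solve (4) weakly on each line, with initial state $\rho_{max}$ and any boundary control. Then $D_n$ contains at least $cn^2$ vehicles at all times $t\le c\,n\,e^{cn/\ell}$.

*Proof.* For $|\eta|\le n/2$, let $\hat\phi(\eta)$ be the minimum of $\phi_{max}J_x\cos\theta$ along the line for $0\le x\le n/4$. By Lemma 2 and Markov's inequality,
$$\int_{-n/2}^{n/2}\hat\phi\,d\eta\le ne^{-cn/\ell}$$
with the stated probability.

The inflow is nonnegative, so the number of vehicles upstream of the minimum point decreases at rate at most $\hat\phi(\eta)$. These upstream parts cover the triangle $\{x\le0,\ |x|+|y|\le n/2\}$, which initially holds at least $c_1n^2$ vehicles for some constant $c_1>0$. Hence at least $c_1n^2-tne^{-cn/\ell}$ remain at time $t$. Decreasing $c$ gives the claim. ∎

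The corollary applies even when the entry is closed. On the same event, $\min_\eta\phi^*\le e^{-cn/\ell}$. The control $\phi^*(\eta)-\epsilon$ of [5] is then nonnegative on all lines only if $\epsilon\le e^{-cn/\ell}$.

### D. Case of a large radius

In this subsection the law of $a_e$ is fixed, constants may depend on it, and $R\to\infty$. In rescaled lengths, Lemma 1(b), Lemma 1(c) with $p=14$ and a union bound show that
$$\mathbb P\big(|V-(1,0)|\le\sqrt h\ \text{ on a given square of side }h^{-3}\big)\to1,\tag{15}$$
uniformly in the position of the square.

**Lemma 4.** Let $A_x=\log J_x(\eta)$, where $\eta$ is deterministic and may depend on $h$. Then $(A_{s/\tau})_{s\ge0}$ converges in law, locally uniformly, to $(B_s-s/2)_{s\ge0}$, where $B$ is a standard Brownian motion.

*Proof.* By (12) and Kolmogorov's criterion, the processes $S_{s/\tau}$ are tight. By (10) and (15), so are the processes $A_{s/\tau}$. It remains to identify the limit.

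We need three moment estimates at deterministic points. Applying (P) in the variable $y$ to $\mathbb Eu(x,y)$ and to $\mathbb E[u(\xi,y)u_y(x,y)]$ gives
$$\mathbb Eu_y=O(h^3),\qquad\mathbb Eu_{yy}=O(h^3),\tag{16}$$
$$\mathbb E[u(\xi,y)u_{yy}(x,y)]=-\mathbb E[u_y(\xi,y)u_y(x,y)]+O(h^3).\tag{17}$$
By Lemma 1, $u_y-\partial_y\tilde V_2$ is $O(h^2)$ in $L^2(\mathbb P)$, while $\partial_y\tilde V_2$ is $O(h)$. Also $\partial_yk_e(p)=h^2w_y(p-p_e)+O(h^3)$. A Riemann sum therefore gives
$$\mathbb E[u_y(\xi,y)u_y(x,y)]=\sigma^2h^2\gamma(x-\xi)+O(h^3),\tag{18}$$
where $\gamma(v)=\int_{\mathbb R^2}w_y(p)\,w_y(p+(v,0))\,dp$. The function $\gamma$ is even, is supported in $[-2,2]$, and has integral $\kappa$.

Let $\psi\in C_c^\infty(\mathbb R)$ and $x\ge8$. Put $y=Y_{x-8}$, $A=A_{x-8}$ and $N=N_x+h^3$. On the rectangle defining $N_x$ we have $\|u\|_{C^3}\le CN$, so
$$Y_x-y=\int_{x-8}^xu(\xi,y)\,d\xi+O(N^2),\qquad A_x-A=\int_{x-8}^xu_y(\xi,y)\,d\xi+O(N^2).$$
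Taylor's formula applied to $\psi'(A_x)u_y(x,Y_x)$ yields
$$\begin{aligned}\frac d{dx}\psi(A_x)={}&\psi'(A)u_y(x,y)+\int_{x-8}^x\psi''(A)\,u_y(\xi,y)u_y(x,y)\,d\xi\\&+\int_{x-8}^x\psi'(A)\,u(\xi,y)u_{yy}(x,y)\,d\xi+O(N^3).\end{aligned}$$

We condition on $\mathcal F_{x-8}$, which determines $y$ and $A$. The first term contributes $O(h^3)$ by (16). So do the parts of the integrals with $\xi\le x-4$, as one sees by conditioning first on $\mathcal F_{x-4}$. For $\xi\ge x-4$, the field at both abscissae is independent of $\mathcal F_{x-8}$, so (17) and (18) apply. Hence
$$\mathbb E\Big[\frac d{dx}\psi(A_x)-\frac\tau2(\psi''-\psi')(A_x)\,\Big|\,\mathcal F_{x-8}\Big]=O(h^3)\quad\text{in }L^1(\mathbb P).$$
Here we also replaced $A$ by $A_x$, at a cost of at most $Ch^2\,\mathbb EN$.

Integrate over $s_1/\tau+8\le x\le s_2/\tau$. The total error is $O(h)$, and the omitted eight units also contribute $O(h)$. Thus, for every limit process $\mathcal A$,
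$$\psi(\mathcal A_s)-\tfrac12\int_0^s(\psi''-\psi')(\mathcal A_v)\,dv$$
is a martingale. Together with $\mathcal A_0=0$, this characterizes $B_s-s/2$. ∎

We now define the limiting mean bottleneck width
$$G(s)=\mathbb E\exp\Big(\min_{0\le v\le s}(B_v-v/2)\Big)\le\mathbb Ee^{(B_s-s/2)/2}=e^{-s/8}.$$
Let $\varphi$ be the standard normal density, $\Psi(z)=\int_z^\infty\varphi$, and $z=\sqrt s/2$. By the classical formula for Brownian motion with drift, the minimum is at least $-b$ with probability $\Psi(z-b/\sqrt s)-e^b\Psi(z+b/\sqrt s)$. Integrating against $e^{-b}db$ on $(0,\infty)$ gives
$$G(s)=2(1+z^2)\Psi(z)-2z\varphi(z).\tag{19}$$
Differentiation then verifies that
$$\int_0^sG=2-4(z^3+z)\varphi(z)+4(z^4+2z^2-1)\Psi(z).\tag{20}$$

**Theorem 2.** Fix the kernel and the law of the speed limits as in Section II-A, and let
$$Q_n^*=2\sqrt2\int_0^nG(2r/\ell)\,dr .$$
Then
$$\lim_{R\to\infty}\ \sup_{n\ge1}\ \mathbb E\left|\frac{Q_n}{Q_n^*}-1\right|=0 .$$
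Moreover, $Q_n^*\sim2\sqrt2\,n$ as $n/\ell\to0$, and $Q_n^*\sim2\sqrt2\,\ell$ as $n/\ell\to\infty$.

*Proof.* The last sentence follows from $G(0)=1$ and $\int_0^\infty G=2$. We prove the first claim in the original lengths.

*Step 1: two-sided minima.* Put $\chi_L(\eta)=\min_{|x|\le L}J_x(\eta)\in[0,1]$. Let $L$ be an even integer, and substitute $\eta'=Y_{-L}(\eta)$ in $\int_0^W\chi_L\,d\eta$. The integrand becomes $\min_{|x|\le L}\partial Y_x/\partial\eta'\le1$, and each endpoint moves by at most $L$. Take expectations, divide by $W$ and let $W\to\infty$. Translation invariance gives, for every $b$,
$$\int_b^{b+2}\mathbb E\chi_L\,d\eta=\int_0^2\mathbb E\min_{0\le x\le2L}J_x\,d\eta .$$
By Lemma 4 and monotonicity in $L$, it follows that
$$\frac12\int_b^{b+2}\mathbb E\chi_L\,d\eta-G(2L/\ell)\to0,\tag{21}$$
uniformly in $b$ and in real $L\ge0$ with $L/\ell$ bounded.

*Step 2: averaging near a corner.* It suffices to consider sequences $R\to\infty$, $n=n_R$, along which $n/\ell$ has a limit in $[0,\infty]$. Fix $\Lambda\ge1$, and let $m=\min\{n,\Lambda\ell\}$ and $\nu=\lim m/\ell$. Let $\Omega$ be the event (15) for the square centred at $(0,n)$, whose side is $R^4$ in the original lengths. We claim that, for fixed $\lambda\in(0,2)$,
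$$\frac1m\int_0^m\chi_{\lambda r}(n-r)\,dr\to\int_0^1G(2\lambda\nu v)\,dv\quad\text{in probability}.\tag{22}$$

If $\nu=0$, Lemma 4 and reflection give $\sup_\eta\mathbb E[1-\chi_{2m}(\eta)]\to0$, which proves (22).

If $\nu>0$, then $m$ is of order $R^3$. Cut $[0,m]$ into intervals of length 2. Monotonicity in $L$ and (21) show that the expectation of the left side of (22) has the stated limit.

To control the fluctuations, multiply $\chi_{\lambda r}(\eta)$ by the indicator that $|Y_x-\eta|\le4\sqrt h\,m$ for all $|x|\le\lambda r$. For large $R$ this changes nothing on $\Omega$. The modified variable depends only on roads whose midpoints are within vertical distance $4\sqrt h\,m+2R=o(m)$ of $\eta$. Variables at heights farther apart than twice this distance are independent. The variance of the modified average therefore tends to zero, and (22) follows.

*Step 3: the throughput.* On $\Omega$, along the lines $\eta=n-r$ with $0<r\le m$, we have uniformly $|x_\pm|/r\to1$ and $\phi_{max}\cos\theta\to\sqrt2$. For every $\delta\in(0,1)$ and large $R$, this gives
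$$(1-\delta)\chi_{(1+\delta)r}(\eta)\le\phi^*(\eta)/\sqrt2\le(1+\delta)\chi_{(1-\delta)r}(\eta).$$
Apply (22), let $\delta\to0$, and use $0\le\phi^*\le C$. We obtain
$$\mathbb E\left|\int_{n-m}^n\phi^*\,d\eta-\sqrt2\int_0^mG(2r/\ell)\,dr\right|=o(m).$$
The same holds at the lower corner.

The remaining lines exist only if $n>\Lambda\ell$. By (13) and $G(s)\le e^{-s/8}$, they contribute at most $C\ell e^{-c\Lambda}$ to both $\mathbb EQ_n$ and $Q_n^*$. Since $Q_n^*\ge c\min\{n,\ell\}\ge cm/\Lambda$, we conclude that
$$\limsup\mathbb E|Q_n/Q_n^*-1|\le Ce^{-c\Lambda}.$$
Letting $\Lambda\to\infty$ completes the proof. ∎

For equal speed limits, (10) and Lemma 1(b) give a throughput of $2\sqrt2\,n(1+o(1))$ as $R\to\infty$. In this limit, an irregular area much larger than $\ell$ therefore carries as much as a uniform area of $\ell\times\ell$ blocks. The relative loss due to the disorder vanishes if and only if $R/n^{1/3}\to\infty$. It is not enough for the kernel to cover many blocks.

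### E. Case of balanced weights

Formula (7) locates the cause of the saturation: the weights entering and leaving an intersection need not have equal sums. It also suggests a repair.

**Proposition 1.** Let $b_e\in[b_-,a_e]$, with $b_->0$, satisfy Kirchhoff's law
$$\sum_{e^+=p}b_e=\sum_{e^-=p}b_e$$
at every intersection $p$. Keep $v_{max}$ and $\rho_{max}$, but take the direction of $V^b=\sum b_ek_e(1,s_e)$. Then, for all $n\ge1$ and $R\ge1$,
$$Q_n\ge\int_{-n}^nV_1^b(0,y)\,dy\ge c\,b_-\,n .$$

*Proof.* By (7), $\nabla\cdot V^b=0$. By (3), $V_1^bJ_x$ is then constant along each new line. Since $b_e\le a_e$, we have $\phi_{max}\ge|V^b|$, and so $\phi_{max}\cos\theta\ge V_1^b$. Thus $\phi^*(\eta)\ge V^b_1(0,\eta)\ge cb_-$. ∎

The choice $b_e\equiv a_-$ is always available. So is any steady flow of the network that respects the capacities and is bounded away from zero.

## IV. NUMERICAL EXAMPLE

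Formula (20) gives the limiting fraction of the throughput of a uniform grid that remains in the presence of disorder:

| $n/\ell$ | 0.01 | 0.1 | 1 | 10 |
|---|---|---|---|---|
| $Q_n^*/(2\sqrt2\,n)$ | 0.93 | 0.79 | 0.46 | 0.098 |

The loss is visible well before $n$ reaches $\ell$, because $G(s)=1-\sqrt{2s/\pi}+O(s)$.

As an illustration, take blocks of 100 m and speed limits of 30 or 50 km/h with equal probabilities, so that $\sigma=1/4$. For a kernel close to a Gaussian with standard deviation $d$ lattice units, (6) gives $\ell\approx4\sqrt\pi\,d^3/\sigma^2$. This is about 320 blocks for a standard deviation of 100 m, and about 40 blocks for 50 m. These figures are evaluations of the limit formula, not simulations. Since Theorem 2 gives no convergence rate, they are only indicative at such radii.

## V. CONCLUSIONS

We determined how the maximal throughput of the 2D-LWR model scales on a regular one-way grid with i.i.d. speed limits in a compact positive interval. When the speed limits weight the direction field, the expected throughput saturates at order $R^3/\sigma^2$, although the capacity of the roads grows linearly. No boundary control removes this loss, because it comes from the geometry of the interpolated lines. Linear growth is recovered by taking $R\gg n^{1/3}$ or by using weights that satisfy Kirchhoff's law. Kernels of unbounded support, correlated speed limits and displaced intersections, such as those in the example of [5], are not covered by our theorems.
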